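\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\inj}{\mathrm{inj}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}

\title{The Memory Cost of High-Dimensional\\Nonparametric Change-Point Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The degree-three part of a change in a $d$-dimensional density is a tensor with about $d^3$ entries, and scalable detectors try not to store it. We determine what this saving costs. Consider algorithms that read the data once, keep $s$ bits between observations, and are otherwise unrestricted. Suppose the segment densities are unknown and bounded, and every projected jump is orthogonally decomposable, with rank at most $r$ and norm at least $\kappa$. When $\kappa$ is polynomially small in $d$, the smallest spacing $\Delta$ at which changes can be detected is given, up to logarithmic factors and for all $s$ and $r$, by
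\[
 \kappa^2\Delta\approx\min\left\{\frac{d^2}{\sqrt{s\wedge d}},\ \frac{r\,d^3}{(s\wedge d^3)^{2/3}}\right\}.
\]
Thus a nearly linear-time scan with $d$ bits reaches $d^{3/2}$, and no amount of computation improves on it until the memory is $r^{3/2}d^{9/4}$. For bounded rank, the statistical optimum $d$ requires as much memory as the full tensor.

The lower bound is unconditional. It follows from a general reduction: when the pre-change density is unknown, every one-pass algorithm can be simulated from a noisy linear measurement of the jump that is chosen without seeing the jump. The reduction also gives the complete trade-off at every odd degree, and at every degree $k\ge2$ for jumps measured in injective or Frobenius norm.
\end{abstract}

\section{Introduction}

A detector that looks beyond means and covariances has many more quantities to follow. In dimension $d=1000$ there are over $10^8$ polynomial features of degree three. Low-rank structure greatly reduces the number of observations needed to find a change among these features. Whether it also reduces the number that must be remembered is a different question, because the changing direction is unknown while the pre-change data go by.

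\citet{zc} encode the degree-three projection of a density on $[-1,1]^d$ as a symmetric tensor and study orthogonally decomposable (odeco) jumps of rank $r$. For small jumps their full scan succeeds when $\kappa^2\Delta\gtrsim rd$, up to logarithms. That scan needs either tensor prefix sums or repeated access to the data. Their scalable version keeps only $d$ prefix sums, but it requires the jump to be diagonal in the coordinate basis. They point to a small directional sketch as another way to reduce complexity, and they caution against extending their experiments to unknown directions.

We ask what any method can achieve for unknown directions with a given amount of memory. The obstacle to a sharp lower bound is adaptivity. A streaming algorithm can use faint early evidence about the jump to decide what to record next, as online power iteration does. We show that in the nonparametric problem this is of no use. To see a change in a feature, the algorithm must know the previous value of that feature. It must therefore have chosen to record it before there was any evidence about the jump. We make this precise by a Bernstein--von Mises theorem for finite-memory algorithms. What remains is a Gaussian problem with a fixed design, which can be solved sharply.

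\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{The complete memory--spacing curve.} Theorem~\ref{thm:main} gives upper and lower bounds that agree up to logarithms for every memory budget and every rank. At degree three the curve is flat between $d$ and $r^{3/2}d^{9/4}$ bits.
\item \textbf{A reduction for arbitrary jump classes.} Theorem~\ref{thm:bvm} and Corollary~\ref{cor:sketch} reduce any $s$-bit algorithm to a Gaussian measurement whose precision matrix has norm $O(\Delta)$, has trace $O(\Delta s)$, and is independent of the jump. They hold for any bounded orthonormal feature system.
\item \textbf{Optimal scans for multiple changes.} The upper bounds are attained by block differences of fixed linear features. Up to the end of the flat part of the curve, the cost is $O(d)$ operations per observation, apart from logarithms, and no tensor optimization is needed.
\item \textbf{The cost of a pilot direction.} Learning a rank-one direction in one pass requires $\kappa^2\Delta\approx\min\{d^2,d^4/s\}$ for $d\le s\le d^3$ (Theorem~\ref{thm:direction}).
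\end{enumerate}

\paragraph{Related work.}
Without a memory constraint, \citet{luo} detect moment changes of any fixed order by an injective-norm CUSUM. Memory lower bounds for inference have been obtained from branching programs \citep{raz,grt} and from communication complexity \citep{dh,ghps}. For symmetric order-three tensor PCA with total signal-to-noise ratio $\Lambda$, the estimation bound of \citet{dh} gives $s\gtrsim d^2/\Lambda$ in one pass. For order-three non-Gaussian component analysis with $\Lambda$ samples, a recent preprint \citep{ms} gives $s\gtrsim d^2/\Lambda^{2/3}$. At $\Lambda=d$ these bounds are $d$ and $d^{4/3}$. Our bound in the range $d\le\Lambda\ll d^{3/2}$ is $s\gtrsim(d^3/\Lambda)^{3/2}$, which is $d^3$ at $\Lambda=d$ and is attained. Those papers treat a known null distribution and larger signals, and \citet{dh} allow several passes, so our theorem does not contain theirs.

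Several ingredients are borrowed. The trace bound for the Fisher information of a quantized sample is due to \citet{bho}, and the quadratic likelihood expansion follows Le Cam \citep{lcy}. Our reduction is a statistical counterpart of the theorem that turnstile algorithms can be replaced by linear sketches \citep{lnw}, although the model and the proof differ. Conditional second-moment bounds were used for matrix sketches by \citet{lw} and for fully observed spiked tensors by \citet{pwb}. The factor $s^{-1/2}$ is familiar from distributed mean testing \citep{act}. Our algorithms combine partial traces \citep{hsss,adgm} with CountSketch \citep{ccf}.

\section{Density projection under a memory constraint}

\subsection{The Legendre feature tensor}
Fix a degree $k\ge2$; the main case is $k=3$. Constants $c,C$ depend only on $k$. Let $d\ge2k$ and $p=d+1$, and let $\mu$ be the uniform probability measure on $[-1,1]^d$. Let $\phi_j$ be the orthonormal Legendre polynomials and $\psi_\alpha(x)=\prod_i\phi_{\alpha_i}(x_i)$.

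Index $\R^p$ by $0,\ldots,d$. For $|\alpha|\le k$, form the list that contains each $i\ge1$ exactly $\alpha_i$ times and $0$ exactly $k-|\alpha|$ times. Let $E_\alpha$ be the indicator tensor of the rearrangements of this list, scaled to unit Frobenius norm. These tensors are an orthonormal basis of $\Sym^k(\R^p)$. Following the construction of \citet{zc} for $k=3$, put
\[
 H(x)=\sum_{|\alpha|\le k}\psi_\alpha(x)E_\alpha,\qquad A(f)=\E_fH(X).
\]
Then $\|A(f)-A(g)\|_\F$ is the $L^2(\mu)$ norm of the degree-$k$ projection of $f-g$. Orthonormality and $\phi_j^2\le2j+1$ give, for every density $f\le L$ and every tensor $T$,
\begin{equation}\label{eq:basic}
 \E_f\langle H(X),T\rangle^2\le L\|T\|_\F^2,\qquad b:=\sup_x\|H(x)\|_\F\le Cd^{k/2}.
\end{equation}
The map $\Psi=H-E_0$ takes values in $V=E_0^\perp$, a space of dimension $N\asymp d^k$. Under $\mu$ it has mean zero and identity covariance. For $\vartheta\in V$ with $\|\vartheta\|\le1/b$,
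\begin{equation}\label{eq:family}
 f_\vartheta=1+\langle\vartheta,\Psi\rangle
\end{equation}
is a density bounded by $2$, and $A(f_\vartheta)=E_0+\vartheta$. Unmarked norms of vectors and tensors are Euclidean, and those of linear maps are operator norms. The injective norm $\|T\|_\inj$ is the maximum of $T[u_1,\ldots,u_k]$ over unit vectors.

\subsection{Piecewise distribution model}
The observations $X_1,\ldots,X_n$ are independent. There are $K\ge0$ change points $0=\eta_0<\eta_1<\cdots<\eta_{K+1}=n$. Each segment $(\eta_i,\eta_{i+1}]$ has length at least $\Delta$ and an unknown density $f_i\le L$, where $L\ge2$. Every jump $D_i=A(f_i)-A(f_{i-1})$ belongs to a given class.

Write $s_j=s\wedge d^j$. We consider three classes and attach a rate $\Lambda$ to each.
\begin{enumerate}
\item \emph{Odeco jumps}, for odd $k$ and $1\le r\le p$: $D=\sum_{a\le r}\lambda_av_a^{\otimes k}$ with orthonormal $v_a$, and $\|D\|_\F\ge\kappa$. Here
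\begin{equation}\label{eq:rate}
 \Lambda=\min_{j=1,3,\ldots,k}d^{(k+j)/2}\min\left\{s_j^{-1/2},\ r\,s_j^{-(1-1/j)}\right\}.
\end{equation}
\item \emph{Injective-norm jumps}: $\|D\|_\inj\ge\kappa$. Here $\Lambda=d^k/s_k^{1-1/k}$.
\item \emph{Unstructured jumps}: $\|D\|_\F\ge\kappa$. Here $\Lambda=d^k/\sqrt{s_k}$.
\end{enumerate}
Set $r=1$ in the last two classes. For $k=3$ we have $d^3/\sqrt{s_3}\ge d^2/\sqrt{s_1}$, so \eqref{eq:rate} is the formula in the abstract.

\subsection{One-pass algorithms and the main theorem}
\begin{definition}
An \emph{$s$-bit algorithm} has a random seed $\xi$ and states $M_t=U_t(M_{t-1},X_t,\xi)\in\{0,1\}^s$, where $M_0$ is fixed and the $U_t$ are arbitrary measurable maps. Its output at time $t$, such as an alarm, is a function of $(t,M_t,\xi)$.
\end{definition}
The seed, the clock, and all computation within an update are free.

\begin{theorem}[Memory--spacing trade-off]\label{thm:main}
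There are constants $c_0,c_1,C$ such that the following holds for each of the three classes whenever $0<\kappa\le c_0d^{-7k/2}$.
\begin{enumerate}
\item[(a)] Let $0<\delta<1/2$ and $\ell=\log(nd/\delta)$. If $s\ge C\ell^2$ and $\kappa^2\Delta\ge CL\ell^3\Lambda$, then some $s$-bit algorithm, with probability at least $1-\delta$, raises exactly $K$ alarms, at times satisfying
\[
 0<\widehat\eta_i-\eta_i\le CL\ell^3\Lambda/(4\kappa^2),\qquad i=1,\ldots,K.
\]
\item[(b)] If $s\ge1$, $n\ge2\Delta$ and $\kappa^2\Delta\le c_1\Lambda/\log^k(2r)$, then for every $s$-bit algorithm that tests $K=0$ against $K=1$ at time $n$, the two worst-case error probabilities sum to at least $0.9$.
\end{enumerate}
\end{theorem}

One extra bit records whether an alarm has occurred, so (b) applies to the task in (a). Its proof allows the algorithm to know the candidate change time and to use unlimited memory and unlimited data after it.

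\begin{table}[h]
\centering
\caption{The rate $\Lambda$ at degree three.}\label{tab:rates}
\begin{tabular}{@{}lcccc@{}}
\toprule
Memory $s$ & $1$ & $d$ & $d^{9/4}$ & $d^3$\\
\midrule
Odeco, bounded rank & $d^2$ & $d^{3/2}$ & $d^{3/2}$ & $d$\\
Injective norm & $d^3$ & $d^{7/3}$ & $d^{3/2}$ & $d$\\
Unstructured & $d^3$ & $d^{5/2}$ & $d^{15/8}$ & $d^{3/2}$\\
\bottomrule
\end{tabular}
\end{table}

The hard jumps for the second row of Table~\ref{tab:rates} have the form $\Sym(u\otimes v\otimes w)$, which has symmetric rank at most four. The advantage of the first row at small memory therefore comes from orthogonality and does not follow from low rank alone.

\section{Sketched tensor CUSUMs}\label{sec:upper}

\subsection{Partial traces and modewise sketches}
Let $\mathcal T_j$ reduce an order-$k$ tensor to order $j$ by tracing out $(k-j)/2$ pairs of indices, so that $\|\mathcal T_j\|^2\le p^{(k-j)/2}$. For an odeco jump and $j\ge1$,
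\begin{equation}\label{eq:trace}
 \mathcal T_jD=\sum_a\lambda_av_a^{\otimes j},\qquad
 \|\mathcal T_jD\|_\F=\|D\|_\F,\qquad
 \|\mathcal T_jD\|_\inj\ge\|D\|_\F/\sqrt r.
\end{equation}
For $k=3$, the vector $\mathcal T_1H(x)$ costs $O(d)$ operations. With $q=\sum_a\phi_2(x_a)$, its coordinate $0$ is $1+q/\sqrt3$ and its coordinate $i\ge1$ is $\phi_3(x_i)+\phi_1(x_i)\{1+q-\phi_2(x_i)\}/\sqrt3$.

For $1\le m\le p$, divide the $p$ coordinates into $m$ buckets of size at most $2p/m$. Let $S:\R^p\to\R^m$ multiply the coordinates by four-wise independent signs and sum within buckets. With independent copies $S_1,\ldots,S_j$, put
\begin{equation}\label{eq:G}
 G=(S_1\otimes\cdots\otimes S_j)\mathcal T_j,\qquad \|G\|^2\le\gamma:=2^jp^{(k+j)/2}m^{-j}.
\end{equation}

\begin{lemma}[Signal preservation]\label{lem:preserve}
For each of the Frobenius and injective norms, $\|GD\|\ge2^{-j/2}\|\mathcal T_jD\|$ with probability at least $12^{-j}$.
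\end{lemma}

\subsection{The block scan}
Choose $j$ and one of the two norms, and suppose that every jump has $\|\mathcal T_jD_i\|\ge2^{j/2+1}\kappa'$ in that norm, where $\kappa'\le\kappa$. Draw $\lceil C\ell\rceil$ independent copies of $G$. Round each feature $GH(X_t)$ to a fixed grid, with Euclidean error at most $\kappa'/2$.

Cut time into blocks of even length $h$. At the end of block $i\ge3$, let $Y'$ be the difference between the feature averages over the first halves of blocks $i$ and $i-2$. Define $Y''$ in the same way from the second halves. The score is $\langle Y',Y''\rangle$ for the Frobenius norm and $\|Y'\|_\inj^2$ for the injective norm. Raise an alarm if some copy has score above $\kappa'^2/4$ and neither of the previous two blocks ended with an alarm.

\begin{proposition}[Multiple-change recovery]\label{prop:scan}
Let $\kappa$ be as in Theorem~\ref{thm:main}. Suppose $\Delta\ge8h$ and
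\[
 h\ge\frac{CL\gamma\ell}{\kappa'^2}\times
 \begin{cases}m^{j/2}&\text{for the Frobenius score},\\ m&\text{for the injective score}.\end{cases}
\]
Then with probability at least $1-\delta$ there are exactly $K$ alarms, and $0<\widehat\eta_i-\eta_i\le2h$ for all $i$.
\end{proposition}
Taking $m^j\approx s_j$ gives Theorem~\ref{thm:main}(a); see Appendix~\ref{app:upper}.

\section{From streaming algorithms to oblivious sketches}

In this section $\mu$ is any probability measure, and $\Psi$ is any $\R^N$-valued map with mean zero, identity covariance, and $\|\Psi\|\le b$. Define $f_\vartheta$ by \eqref{eq:family} and put $\bar s=s\wedge N$. Throughout, $Z$ denotes an independent standard Gaussian vector.

\begin{theorem}[Finite-memory Bernstein--von Mises theorem]\label{thm:bvm}
Let $0<\eps<1$ and $\Delta\ge C\eps^{-7}b^2N^6/\bar s^{\,2}$, with $C$ a numerical constant. There is a prior $\pi$ on $\{\|\vartheta\|\le1/(2b)\}$ with the following property. Draw $\vartheta\sim\pi$ and run any $s$-bit algorithm on $\Delta$ observations from $f_\vartheta$. There is a record $\omega$, consisting of the seed and some of the states including $M_\Delta$, and there are functions $\widehat\vartheta(\omega)$ and $J(\omega)$, such that
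\begin{equation}\label{eq:J}
 0\prec J\preceq2\Delta I,\qquad \tr J\le11\Delta\bar s,
\end{equation}
and the laws of $(\omega,\vartheta)$ and $(\omega,\widehat\vartheta+J^{-1/2}Z)$ are within $\eps$ in total variation.
\end{theorem}

The proof, in Appendix~\ref{app:bvm}, records the state at the ends of short blocks. Each recorded state contributes Fisher information of trace $O(s)$ per observation. The log-likelihood of the record is nearly quadratic in $\vartheta$, however adaptively the states were chosen.

\begin{corollary}[Reduction to an oblivious sketch]\label{cor:sketch}
In this setting, let the density change to $f_{\vartheta+D}$ after time $\Delta$, where $\|D\|\le1/(2b)$. There is a randomized map, not depending on $D$, that takes
\[
 \bigl(\omega,\ J(\omega)^{1/2}D+Z\bigr)
\]
and reproduces the joint law of $(\xi,M_\Delta,X_{\Delta+1},X_{\Delta+2},\ldots)$ within $\eps$ in total variation. The law of $\omega$ does not depend on $D$.
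\end{corollary}
\begin{proof}
These variables can be generated from $(\omega,\vartheta+D)$. By Theorem~\ref{thm:bvm}, that pair is within $\eps$ of $(\omega,\widehat\vartheta+J^{-1/2}(J^{1/2}D+Z))$.
\end{proof}

A sketch with $s$ orthonormal rows corresponds to $J=\Delta\Pi$, where $\Pi$ is a projection of rank $s$. Up to constants, \eqref{eq:J} is the convex relaxation of that set of matrices.

\section{Lower bounds for sketched tensors}

It remains to find a random jump that is invisible to every $J$ satisfying \eqref{eq:J}. Our jumps are polynomials in a Gaussian vector, and one lemma covers them all.

\begin{lemma}[Undetectable polynomial signals]\label{lem:chaos}
Let $g$ be a standard Gaussian vector and $\zeta$ an independent uniform sign. Let $P=P_1+\cdots+P_k$, where $P_j$ is a vector of polynomials in $g$ of degree at most $j$. Suppose $\Sigma_j=\E P_jP_j^\top$ satisfies $\|\Sigma_j\|\le\alpha_j$ and $\tr\Sigma_j\le\alpha_jt_j$. If $u\ge C$ and
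\begin{equation}\label{eq:small}
 \alpha_j(ut_j)^{1-1/(j\vee2)}\le c\qquad\text{for all }j,
\end{equation}
then
\[
 \TV\bigl(\zeta P(g)+Z,\ Z\bigr)\le C\sum_j\alpha_j\sqrt{t_j}+C\exp(-cu^{1/k}).
\]
\end{lemma}

The two exponents in \eqref{eq:rate} are visible here. For a typical signal, the overlap with an independent copy has standard deviation about $\alpha_j\sqrt{t_j}$. It has the tails of a degree-$j$ chaos, but between two typical signals it is at most of order $\alpha_jt_j$. Condition \eqref{eq:small} says that the tail is cut off before it becomes heavier than exponential.

For odeco jumps we add $r$ orthogonal Gaussian spikes one at a time and apply the lemma to the Hermite components of each. The errors add, which cancels the factor $1/r$ in the signal strength of one spike. Condition \eqref{eq:small} concerns one spike at a time and keeps that factor. This is why $r$ multiplies only one of the terms in \eqref{eq:rate}. The proofs are in Appendix~\ref{app:lower}.

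\section{Learning the jump direction}

The refinement step of \citet{zc} needs a pilot direction aligned with the jump. Under a memory constraint this can cost much more than detection.

\begin{theorem}[One-pass alignment]\label{thm:direction}
Let $k=3$, $d\ge C$, $d\le s\le d^3$, and let $\kappa$ be as in Theorem~\ref{thm:main}. Suppose $n=2\Delta$, with one change at the known time $\Delta$ and jump $\lambda v^{\otimes3}$, where $\|v\|=1$ and $\lambda\ge\kappa$. Say that an algorithm aligns if, in every such model, its final output is a unit vector $\widehat v$ with $|\langle\widehat v,v\rangle|\ge1/2$ with probability at least $3/4$. Put
\[
 \Lambda'=\min\{d^2,d^4/s\},\qquad \ell=\log(nd).
\]
If $s\ge Cd\ell$ and $\kappa^2\Delta\ge CL\ell\Lambda'$, some $s$-bit algorithm aligns. If $\kappa^2\Delta\le c\Lambda'$, none does.
\end{theorem}

In tensor PCA, where the null is known, a partial trace followed by power iteration recovers the direction at signal-to-noise ratio about $d^{3/2}$ with nearly linear memory \citep{adgm,dh}. Here the corresponding cost is $d^2$. Each power step would need pre-change averages in a direction that is discovered only after the change.

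\section{Discussion and limitations}

For bounded-rank degree-three changes, a one-pass method has little reason to use a memory size between $d$ and $d^{9/4}$. The partial-trace scan is already optimal there, up to logarithms, against algorithms with unlimited running time. Beyond that range our scan evaluates an injective norm in dimension about $s^{1/3}$, and we do not claim that this step is efficient.

The theorems concern small jumps. The exponent $7k/2$ is not optimized, but some restriction is needed. When $\kappa\gg d^{-1/2}$, a window of $d/\kappa^2$ raw observations takes less space than the tensor, and a median of means over a net of directions detects a rank-one jump from such a window. We do not determine the curve for large jumps.

The lower bound is a statement about spacing: it uses a pre-change segment of length $\Delta$ with an unknown density. It does not determine the delay after a much longer stationary period, the trade-off for a known pre-change density, or the benefit of several passes. We also assume independence, and we have not tried to close the logarithmic gaps.

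\appendix

\section{Proofs for the sketched scan}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:preserve}]
For a fixed matrix $X$ with $p$ rows, $SX$ is a sum of $p$ fixed matrices with four-wise independent signs. Expanding gives $\E\|SX\|_\F^2=\|X\|_\F^2$ and $\E\|SX\|_\F^4\le3\|X\|_\F^4$. By the Paley--Zygmund inequality, $\|SX\|_\F^2\ge\|X\|_\F^2/2$ with probability at least $1/12$.

Apply this to one mode at a time, conditionally on the earlier modes. For the Frobenius norm, $X$ is the flattening of the current tensor along that mode. For the injective norm, $X$ is the vector obtained by contracting the other modes with maximizing unit vectors. Then $\|X\|$ is the old injective norm, and $\|SX\|$ is a lower bound for the new one.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:scan}]
By Lemma~\ref{lem:preserve} and a union bound, with probability at least $1-\delta/2$ every jump has a copy of $G$ with $\|GD_i\|\ge2\kappa'$ in the chosen norm. For that copy the mean of the rounded feature jumps by at least $\kappa'$. Condition on such sketches.

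Consider a copy and an index $i$ such that each of the blocks $i$ and $i-2$ lies within a segment. Then $Y'=a+e'$ and $Y''=a+e''$, where $a$ is the difference of the two means and $e',e''$ are independent and centered. By \eqref{eq:basic} and \eqref{eq:G}, a unit linear functional of the rounded feature has second moment at most $4L\gamma$ and is bounded by $2b\sqrt\gamma$. Bernstein's inequality gives, for unit $w$ and $x\le h/b^2$,
\begin{equation}\label{eq:bern}
 \Pp\left(|\langle w,e'\rangle|>C\sqrt{L\gamma x/h}\right)\le2e^{-x},
\end{equation}
and likewise for $e''$. We use only $x\le Cd^k\ell$, which is allowed because $h\ge\ell/\kappa^2$.

Put $\sigma^2=CL\gamma/h$. Nets of the unit sphere in $\R^{m^j}$ and of the product of $j$ unit spheres in $\R^m$ give
\[
 \|e'\|_\F\le\sigma\sqrt{m^j+\ell},\qquad \|e'\|_\inj\le\sigma\sqrt{m+\ell}.
\]
Applying \eqref{eq:bern} in direction $a$, and to $e''$ in direction $e'$, gives
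\[
 |\langle a,e'+e''\rangle|\le\sigma\sqrt\ell\,\|a\|_\F,\qquad
 |\langle e',e''\rangle|\le\sigma^2\sqrt{\ell(m^j+\ell)}.
\]
These bounds hold for all such indices and all copies with probability at least $1-\delta/2$.

For the injective score, the assumption on $h$ gives $\|e'\|_\inj\le\kappa'/4$. For the Frobenius score, it bounds the last two quantities by $\kappa'\|a\|_\F/8$ and $\kappa'^2/8$. In both cases the score is below $\kappa'^2/4$ when $a=0$, and above it when $\|a\|\ge\kappa'$ in the chosen norm.

For a change $\eta$, define $i_0$ by $(i_0-1)h\le\eta<i_0h$. The threshold is exceeded at block $i_0+1$. It can be exceeded only at blocks $i_0,i_0+1,i_0+2$ belonging to some change. Since $\Delta\ge8h$, each such triple produces exactly one alarm, at time $i_0h$ or $(i_0+1)h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
For each copy the scan stores six half-block sums with $m^j$ entries each. Since $n\ge\Delta\ge\kappa^{-2}$, each entry takes $O(\ell)$ bits. The total is at most $C\ell^2m^j$ bits, even if the seeds for the signs are stored. Take
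\[
 m=\min\bigl\{p,\lfloor(s/C\ell^2)^{1/j}\rfloor\bigr\},
\]
so that $m^j\ge cs_j/\ell^2$. Then
\[
 \gamma m^{j/2}\le C\ell\,d^{(k+j)/2}s_j^{-1/2},\qquad
 \gamma m\le C\ell^2d^{(k+j)/2}s_j^{-(1-1/j)}.
\]
For odeco jumps, \eqref{eq:trace} permits $\kappa'=c\kappa$ with the Frobenius score and $\kappa'=c\kappa/\sqrt r$ with the injective score. Choose the order $j$ and the score that attain the minimum in \eqref{eq:rate}. For the other two classes take $j=k$, $\kappa'=c\kappa$, and the norm that defines the class. In every case Proposition~\ref{prop:scan} applies with some $h\le CL\ell^3\Lambda/\kappa^2$.
\end{proof}

\section{Proof of the finite-memory Bernstein--von Mises theorem}\label{app:bvm}

We prove a total variation bound $C\eps$; rescaling $\eps$ then gives the statement. Put
\[
 \tau^2=\frac{N}{\Delta\bar s},\qquad \rho^2=\frac{N\tau^2}{\eps},\qquad
 B=\lceil b^2\bar s\rceil,\qquad \beta=3\rho\sqrt{2B}.
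\]
Let $\pi$ be $\mathcal N(0,\tau^2I)$ conditioned on the ball $\mathcal B=\{\|\vartheta\|\le3\rho\}$. The hypothesis on $\Delta$ implies $3\rho\le1/(2b)$ and $\Delta\ge B$.

Split the observations into $T$ consecutive blocks of lengths $B_i\in[B,2B]$. The same hypothesis gives
\begin{equation}\label{eq:beta}
 T\beta^3\le C\Delta\sqrt B\,\rho^3\le\frac{CbN^3}{\eps^{3/2}\,\bar s\sqrt\Delta}\le c\eps^2,
\end{equation}
with $c$ as small as we wish. In particular $\beta$ is small.

Let $\omega_i$ consist of the seed and the states at the ends of the first $i$ blocks, and let $\omega=\omega_T$. Let $Q$ be the law under which all observations have distribution $\mu$, and write $\E_i=\E_Q[\,\cdot\mid\omega_{i-1}]$. Block $i$ is independent of $\omega_{i-1}$.

\paragraph{Step 1: information in one state.}
Define
\[
 W_i=B_i^{-1/2}\sum_{t\in\text{block }i}\Psi(X_t),\qquad
 y_i=\E_Q[W_i\mid\omega_i],\qquad \Pi_i=\E_iy_iy_i^\top.
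\]
Then $\E_iy_i=0$, and $\Pi_i\preceq I$ by Jensen's inequality. Since $e^x\le1+x+x^2$ for $|x|\le1$,
\begin{equation}\label{eq:mgf}
 \E_ie^{\langle\lambda,y_i\rangle}\le\E_ie^{\langle\lambda,W_i\rangle}\le e^{\|\lambda\|^2}
 \qquad\text{for }\|\lambda\|\le\sqrt{\bar s}.
\end{equation}

We claim that $\tr\Pi_i\le10\bar s$. This is clear if $s\ge N$. Otherwise, consider a value of the new state with conditional probability $e^{-z}$. Take $\lambda$ of length $\sqrt s$ along the corresponding value of $y_i$. Then \eqref{eq:mgf} gives $e^{-z}e^{\sqrt s\|y_i\|}\le e^s$, that is,
\[
 \|y_i\|\le\sqrt s+z/\sqrt s.
\]
There are at most $2^s$ values, so $z$ exceeds $s+x$ with conditional probability at most $e^{-x}$. Hence $\E_i\|y_i\|^2\le4s+4+2/s\le10s$.

\paragraph{Step 2: quadratic likelihood.}
Fix $\vartheta\in\mathcal B$. The likelihood ratio of $\omega$ under $f_\vartheta$, relative to $Q$, is $\mathcal L=\prod_il_i$, where
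\[
 l_i=\E_Q\Bigl[\prod_{t\in\text{block }i}f_\vartheta(X_t)\Bigm|\omega_i\Bigr].
\]
Put $a_i=\sqrt{B_i}\langle\vartheta,y_i\rangle$. The terms in the expansion of the product are orthogonal, so
\[
 \E_i(l_i-1-a_i)^2\le(1+\|\vartheta\|^2)^{B_i}-1-B_i\|\vartheta\|^2\le\beta^4.
\]
Define
\[
 \widetilde l_i=\exp\left(a_i-\tfrac12B_i\vartheta^\top\Pi_i\vartheta\right),\qquad
 \widetilde{\mathcal L}=\prod_i\widetilde l_i.
\]
We have $\E_ia_i=0$ and $\E_ia_i^2=B_i\vartheta^\top\Pi_i\vartheta\le\beta^2$. Also $\E_ie^{|a_i|/\beta}\le2e$ by \eqref{eq:mgf}. Taylor's formula and Chebyshev's inequality therefore give
\[
 |\E_i\widetilde l_i-1|\le C\beta^3,\qquad
 \E_i(\widetilde l_i-1-a_i)^2\le C\beta^4,\qquad
 \E_i\mathbf 1\{\widetilde l_i<1/2\}\le C\beta^2.
\]
For $l,\widetilde l\ge0$,
\[
 \bigl(\sqrt l-\sqrt{\widetilde l}\,\bigr)^2\le2(l-\widetilde l)^2+|l-\widetilde l|\,\mathbf 1\{\widetilde l<1/2\}.
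\]
Thus $\E_i(l_i^{1/2}-\widetilde l_i^{1/2})^2\le C\beta^3$ by Cauchy--Schwarz. Since $\E_il_i=1$, it follows that $\E_i(l_i\widetilde l_i)^{1/2}\ge1-C\beta^3$.

These bounds are uniform in the past. Iterated conditioning and \eqref{eq:beta} yield
\[
 \E_Q\bigl(\mathcal L^{1/2}-\widetilde{\mathcal L}^{1/2}\bigr)^2
 \le1+(1+C\beta^3)^T-2(1-C\beta^3)^T\le\eps^2.
\]
As $\E_Q\widetilde{\mathcal L}\le2$, Cauchy--Schwarz gives $\E_Q|\mathcal L-\widetilde{\mathcal L}|\le C\eps$.

Integrate over $\pi$. The true law $\mathsf P$ of $(\omega,\vartheta)$ is then within $C\eps$ of the probability measure $\widetilde{\mathsf P}$ proportional to $\widetilde{\mathcal L}\,dQ\,d\pi$. Under $\widetilde{\mathsf P}$, the law of $\vartheta$ given $\omega$ is $\mathcal N(\widehat\vartheta,J^{-1})$ conditioned on $\mathcal B$, where
\[
 J=\tau^{-2}I+\sum_iB_i\Pi_i,\qquad \widehat\vartheta=J^{-1}\sum_i\sqrt{B_i}\,y_i.
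\]
Step~1 and the choice of $\tau$ give \eqref{eq:J}.

\paragraph{Step 3: removing the ball.}
Let $\vartheta^*$ minimize $F(\vartheta)=\frac12(\vartheta-\widehat\vartheta)^\top J(\vartheta-\widehat\vartheta)$ over $\mathcal B$. The field $(\vartheta-\vartheta^*)e^{-F(\vartheta)}$ has nonnegative outward flux through $\partial\mathcal B$. The divergence theorem, followed by strong convexity and optimality of $\vartheta^*$, gives
\[
 N\ge\E_{\widetilde{\mathsf P}}\bigl[\langle\nabla F(\vartheta),\vartheta-\vartheta^*\rangle\bigm|\omega\bigr]
 \ge\tau^{-2}\,\E_{\widetilde{\mathsf P}}\bigl[\|\vartheta-\vartheta^*\|^2\bigm|\omega\bigr].
\]
Hence $\widetilde{\mathsf P}(\|\vartheta-\vartheta^*\|>\rho)\le\eps$. Also $\pi(\|\vartheta\|>\rho)\le\eps$. Therefore $\|\vartheta^*\|\le2\rho$ outside a set of records of probability $C\eps$.

For the remaining records the minimizer is interior, so $\widehat\vartheta=\vartheta^*$. The unconditioned Gaussian then gives the complement of $\mathcal B$ mass at most $\tr(J^{-1})/\rho^2\le\eps$. Dropping the conditioning thus costs $C\eps$ in total variation. Replacing the $\widetilde{\mathsf P}$-marginal of $\omega$ by its true marginal costs another $C\eps$. This proves Theorem~\ref{thm:bvm}.\qed

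\section{Proofs of the lower bounds}\label{app:lower}

\subsection{Polynomial signals}
We use Gaussian hypercontractivity \citep{janson}: a scalar or vector polynomial $R$ of degree at most $j$ in a Gaussian vector satisfies $\|R\|_{L^q}\le(q-1)^{j/2}\|R\|_{L^2}$ for $q\ge2$. Consequently
\begin{equation}\label{eq:hyper}
 \E\exp\left\{c_j(\|R\|/\sigma)^{2/j}\right\}\le2\qquad\text{whenever }\E\|R\|^2\le\sigma^2.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:chaos}]
Suppose we observe all the vectors $\sqrt k\,\zeta P_j(g)+Z_j$, $j\le k$, with independent standard Gaussian $Z_j$. Their sum divided by $\sqrt k$ is $\zeta P(g)+Z$. It therefore suffices to compare this larger observation with pure noise.

Let $\mathcal E=\{g:\|P_j(g)\|^2\le u\alpha_jt_j\text{ for all }j\}$. By \eqref{eq:hyper},
\[
 \Pp(\mathcal E^c)\le C\exp(-cu^{1/k})\le1/2.
\]
Conditioning $g$ on $\mathcal E$ costs at most this much in total variation.

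Let $g'$ be an independent copy of $g$, and put $X_j=\langle P_j(g),P_j(g')\rangle$. The $\chi^2$ divergence of the conditioned mixture from pure noise is
\begin{equation}\label{eq:chi}
 \E\Bigl[\cosh\Bigl(k\sum_jX_j\Bigr)-1\Bigm|g,g'\in\mathcal E\Bigr]
 \le C\sum_j\E\left[X_j^2e^{k^2|X_j|}\mathbf 1\{g,g'\in\mathcal E\}\right].
\end{equation}
Here we used $\cosh x-1\le x^2e^{|x|}$ and bounded the sum by $k$ times its largest term in absolute value.

Fix $j$ with $\alpha_j>0$, let $i=j\vee2$, and fix $g\in\mathcal E$. As a polynomial in $g'$, $X_j$ has degree at most $i$ and second moment
\[
 P_j(g)^\top\Sigma_jP_j(g)\le\sigma^2:=u\alpha_j^2t_j.
\]
If also $g'\in\mathcal E$, then $|X_j|\le u\alpha_jt_j$, and so
\[
 |X_j|\le(|X_j|/\sigma)^{2/i}\,\sigma^{2/i}(u\alpha_jt_j)^{1-2/i}
 =(|X_j|/\sigma)^{2/i}\,\alpha_j(ut_j)^{1-1/i}.
\]
By \eqref{eq:small} and \eqref{eq:hyper}, $\E[e^{2k^2|X_j|}\mathbf 1\{g,g'\in\mathcal E\}]\le2$. Hypercontractivity in the pair $(g,g')$ gives
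\[
 (\E X_j^4)^{1/2}\le C\,\E X_j^2=C\tr\Sigma_j^2\le C\alpha_j^2t_j.
\]
By Cauchy--Schwarz, \eqref{eq:chi} is at most $C\sum_j\alpha_j^2t_j$. Taking the square root completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(b)}
Let $\Delta_0=\lfloor c_1\Lambda/\{\kappa^2\log^k(2r)\}\rfloor\ge\Delta$. An algorithm for a candidate change at time $\Delta$ gives one for a candidate change at $\Delta_0$, by ignoring the first $\Delta_0-\Delta$ observations. Our bound will not depend on the length of the second segment, so we may assume $\Delta=\Delta_0$.

In each class $\Lambda\ge d$. Once $c_1$ is fixed, a small $c_0$ therefore ensures $\Delta\ge Cd^{7k}$ with $C$ as large as needed. Corollary~\ref{cor:sketch} then applies with $\eps=0.01$.

We construct a random $D\in V$, symmetric in law, with two properties.
\begin{enumerate}
\item[(i)] With probability at least $0.98$, $D$ belongs to the class and $\|D\|_\F\le C\kappa\le1/(2b)$.
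\item[(ii)] For every $J$ satisfying \eqref{eq:J}, $\TV(J^{1/2}D+Z,Z)\le0.05$.
\end{enumerate}
This suffices. Under both hypotheses draw $\vartheta\sim\pi$. Under the alternative, also draw an independent $D$ conditioned on the event in (i). By Corollary~\ref{cor:sketch}, the two laws of the final output are within $2(0.01)+0.02+0.05<0.1$ in total variation.

In each construction below $\E\|D\|_\F^2\le C\kappa^2$, so the upper bound in (i) follows from Markov's inequality. Membership in the class follows, for a large constant $C_0$, from the bound $\Pp(\chi^2_\nu\le x\nu)\le\sqrt{ex}$, valid for $\nu\ge1$ and $0<x<1/e$.

\paragraph{Unstructured jumps.}
Take $D=C_0\kappa N^{-1/2}g$, with $g$ standard Gaussian in $V$. Apply Lemma~\ref{lem:chaos} to $P=P_1=J^{1/2}D$, with $\alpha_1=C\kappa^2\Delta/d^k$, $t_1=s_k$, and $u$ a large constant. Since $\alpha_1\sqrt{s_k}\le Cc_1$, property (ii) holds for small $c_1$.

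\paragraph{Injective-norm jumps.}
Let $g_1,\ldots,g_k$ be independent standard Gaussian vectors supported on disjoint subsets of $\{1,\ldots,d\}$, each of size $q=\lfloor d/k\rfloor$. Put
\[
 D=C_0\kappa q^{-k/2}\,\Sym(g_1\otimes\cdots\otimes g_k).
\]
Then $\|D\|_\inj\ge C_0\kappa q^{-k/2}\prod_i\|g_i\|/k!$, which gives (i). The covariance of $D$ has norm at most $C\kappa^2/d^k$. Apply Lemma~\ref{lem:chaos} to $P=P_k=J^{1/2}D$, with $\alpha_k=C\kappa^2\Delta/d^k$, $t_k=s_k$, and $u$ a large constant. Since $\alpha_k\sqrt{s_k}\le\alpha_ks_k^{1-1/k}\le Cc_1$, property (ii) follows.

\paragraph{Odeco jumps.}
Replacing $r$ by $r\wedge\lfloor d/2\rfloor$ changes the rate by at most a constant factor, so assume $r\le d/2$. Let $z_1,\ldots,z_r$ be independent standard Gaussian vectors on the coordinates $1,\ldots,d$. Put $g_a=O_az_a$, where $O_a$ is the projection orthogonal to $g_1,\ldots,g_{a-1}$, and define
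\[
 D=\lambda\sum_{a=1}^rg_a^{\otimes k},\qquad \lambda=C_0\kappa r^{-1/2}d^{-k/2}.
\]
This tensor is odeco. The sum $\sum_a\|g_a\|^2$ is $\chi^2$ with at least $rd/2$ degrees of freedom. By Jensen's inequality,
\[
 \|D\|_\F^2\ge C_0^2\kappa^2\Bigl(\frac1{rd}\sum_a\|g_a\|^2\Bigr)^k,
\]
which gives (i).

Add the spikes one at a time and condition on the earlier ones. The triangle inequality gives
\begin{equation}\label{eq:hybrid}
 \TV(J^{1/2}D+Z,Z)\le r\sup_O\TV\bigl(\lambda J^{1/2}(Oz)^{\otimes k}+Z,\ Z\bigr),
\end{equation}
where $z$ is standard Gaussian in $\R^d$ and $O$ ranges over orthogonal projections of $\R^d$. Because $k$ is odd, the signal on the right is symmetric in law.

Wick's formula gives
\[
 z^{\otimes k}=\sum_{j=1,3,\ldots,k}c_{k,j}\,\Sym\bigl(h_j(z)\otimes I_d^{\otimes(k-j)/2}\bigr),
\]
where the $c_{k,j}$ do not depend on $d$. The Hermite tensor $h_j(z)\in(\R^d)^{\otimes j}$ has degree $j$ and satisfies $\E\langle h_j(z),T\rangle^2\le j!\,\|T\|_\F^2$. The $j$th term therefore has a second-moment matrix of norm at most $Cd^{(k-j)/2}$ and rank at most $d^j$.

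Let $P_j$ be the image of that term under $\lambda J^{1/2}O^{\otimes k}$, and let $P_j=0$ for even $j$. Bound $\tr\Sigma_j$ once through $\tr J$ and once through the rank. By \eqref{eq:J}, the moment assumptions of Lemma~\ref{lem:chaos} hold for odd $j$ with
\begin{equation}\label{eq:alpha}
 \alpha_j=\frac{C\kappa^2\Delta}{r\,d^{(k+j)/2}},\qquad t_j=s_j.
\end{equation}
Take $u=C\log^k(2r)$, so that the exponential term in the lemma is at most $0.01/r$. By \eqref{eq:rate} and the choice of $\Delta$,
\[
 r\alpha_j\sqrt{s_j}\le\frac{Cc_1}{\log^k(2r)},\qquad
 \alpha_js_j^{1-1/j}\le\frac{Cc_1}{\log^k(2r)}.
\]
For small $c_1$, the first inequality gives \eqref{eq:small} when $j=1$, and the second gives it when $j\ge3$. The right side of \eqref{eq:hybrid} is then at most $Cc_1+0.01\le0.05$. This proves (ii) and the theorem.\qed

\section{Proof of the alignment theorem}

\paragraph{Upper bound.}
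Round the features with Euclidean error at most $\kappa/100$, and take the difference of the two segment averages.

With the feature $\mathcal T_1H$, this difference estimates $\lambda v$. Its random part has mean square at most $CLp^2/\Delta$ by \eqref{eq:basic}. Its direction therefore aligns when $\kappa^2\Delta\ge CLd^2$, using $O(d\ell)$ bits.

For the other term of $\Lambda'$, use a large constant number of independent copies of $(S_1\otimes S_2\otimes I)H$, with $m^2\asymp s/(p\ell)$ chosen so that they fit in $s$ bits. The population difference is $\lambda\,S_1v\otimes S_2v\otimes v$. By the proof of Lemma~\ref{lem:preserve}, with probability at least $0.9$ its injective norm is at least $\kappa/2$ for some copy.

Apply \eqref{eq:bern} with $\gamma=(2p/m)^2$ over a net. With probability at least $0.9$, all errors, including rounding, have injective norm at most
\[
 \kappa/50+C\sqrt{Lp^3/(m^2\Delta)}\le\kappa/20,
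\]
provided $\kappa^2\Delta\ge CL\ell d^4/s$. Choose the copy with the largest empirical injective norm, and output its third maximizing vector. If $a$ is the population norm of that copy, then $a\ge2\kappa/5$ and $a|\langle\widehat v,v\rangle|\ge a-\kappa/10$. Hence $|\langle\widehat v,v\rangle|\ge3/4$.

\paragraph{Lower bound.}
As in Appendix~\ref{app:lower}, we may assume $\Delta=\lfloor c\Lambda'/\kappa^2\rfloor$. Use the odeco prior with $r=1$, so that $v=z_1/\|z_1\|$ is uniform on the unit sphere of $\R^d$. Corollary~\ref{cor:sketch} and property (i) turn an aligning algorithm into an estimator based on $(\omega,J^{1/2}D+Z)$ that succeeds with probability at least $0.7$.

The record $\omega$ is independent of $v$. By \eqref{eq:alpha}, the mutual information between $v$ and this observation is at most
\[
 \tfrac12\,\E\|J^{1/2}D\|^2\le C(\alpha_1s_1+\alpha_3s_3)
 \le C\kappa^2\Delta\left(\frac1d+\frac{s}{d^3}\right)\le Ccd.
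\]
A fixed unit vector succeeds with probability at most $2e^{-d/8}$. Fano's inequality bounds the success probability by $(Ccd+\log2)/(d/8-\log2)$. This is below $0.7$ for small $c$ and large $d$, a contradiction.\qed

\begin{thebibliography}{99}
\bibitem[Acharya et al.(2020)]{act} J. Acharya, C. Canonne and H. Tyagi. Distributed signal detection under communication constraints. \emph{COLT}, 2020.
\bibitem[Anandkumar et al.(2017)]{adgm} A. Anandkumar, Y. Deng, R. Ge and H. Mobahi. Homotopy analysis for tensor PCA. \emph{COLT}, 2017.
\bibitem[arXiv:2612.42591(2027)]{ms} Memory-sample tradeoffs in high-dimensional statistics. Preprint, arXiv:2612.42591.
\bibitem[Barnes et al.(2020)]{bho} L. P. Barnes, Y. Han and A. \"Ozg\"ur. Lower bounds for learning distributions under communication constraints via Fisher information. \emph{JMLR} 21, 2020.
\bibitem[Charikar et al.(2002)]{ccf} M. Charikar, K. Chen and M. Farach-Colton. Finding frequent items in data streams. \emph{ICALP}, 2002.
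\bibitem[Dudeja and Hsu(2024)]{dh} R. Dudeja and D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. \emph{Annals of Statistics} 52, 2024.
\bibitem[Garg et al.(2018)]{grt} S. Garg, R. Raz and A. Tal. Extractor-based time-space lower bounds for learning. \emph{STOC}, 2018.
\bibitem[Garg et al.(2026)]{ghps} S. Garg, J. Hastings, C. Pabbaraju and V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.
\bibitem[Hopkins et al.(2016)]{hsss} S. Hopkins, T. Schramm, J. Shi and D. Steurer. Fast spectral algorithms from sum-of-squares proofs: tensor decomposition and planted sparse vectors. \emph{STOC}, 2016.
\bibitem[Janson(1997)]{janson} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem[Le Cam and Yang(2000)]{lcy} L. Le Cam and G. L. Yang. \emph{Asymptotics in Statistics}, 2nd edition. Springer, 2000.
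\bibitem[Li et al.(2014)]{lnw} Y. Li, H. L. Nguyen and D. Woodruff. Turnstile streaming algorithms might as well be linear sketches. \emph{STOC}, 2014.
\bibitem[Li and Woodruff(2016)]{lw} Y. Li and D. Woodruff. Tight bounds for sketching the operator norm, Schatten norms, and subspace embeddings. \emph{APPROX/RANDOM}, 2016.
\bibitem[Luo et al.(2026)]{luo} X. Luo, C. Xu, H. Xu, C. M. Madrid Padilla and D. Wang. Optimal detection of general moment changes: simultaneous mean and covariance change detection and beyond. arXiv:2609.36594.
\bibitem[Perry et al.(2020)]{pwb} A. Perry, A. Wein and A. Bandeira. Statistical limits of spiked tensor models. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 56, 2020.
\bibitem[Raz(2016)]{raz} R. Raz. Fast learning requires good memory: a time-space lower bound for parity learning. \emph{FOCS}, 2016.
\bibitem[Zhang and Chen(2026)]{zc} G. Zhang and Z. Chen. High-dimensional nonparametric change-point detection via low-rank degree-three density projection. arXiv:2608.15466.
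\end{thebibliography}

\end{document}
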